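\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Exact Minimum Sample Size for Estimation of Multinomial Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many observations guarantee, with confidence $1-\delta$, that all sample proportions of a multinomial distribution lie within $\eps$ of their true values? The formulas in use rest on normal approximations or on conservative inequalities. We determine the minimum sample size itself, as an integer, for every confidence level and any finite or infinite number of categories. For all small $\eps$ outside a thin exceptional set it equals $\lfloor \lceil 2c/\eps\rceil/(2\eps)\rfloor+1$, where $c$ is defined by a Gaussian extremal problem. At confidence $95\%$ or higher, $c$ is the same for three categories as for infinitely many. At $95\%$ it equals $1.2206\ldots$.

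The proof has two main parts. The first is a continuity-corrected normal approximation whose error is of order $1/n$, up to logarithms, uniformly in the number of categories. The second is a transfer of mass which locates the worst case. For large $n$, it shows that at these confidence levels a least favorable distribution puts all but $1/n$ of its mass on three categories, and that the remainder cannot always be zero.
\end{abstract}

\section{Introduction}

A poll or a simulation usually has more than two possible outcomes, and the frequencies of all of them are reported together. The corresponding sample size problem can be stated in a few lines.

Let $k\in\{2,3,\ldots,\infty\}$, and let $\Delta_k$ be the set of probability vectors with $k$ coordinates. Draw $n$ independent observations from $p\in\Delta_k$, and let $\widehat p_i$ be the fraction that fall in category $i$. For a margin of error $\eps\in(0,1)$, the coverage probability is
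\[
C_n(p)=\Pr\{|\widehat p_i-p_i|<\eps\ \text{for all } i\}.
\]
Given $\delta\in(0,1)$, we ask:

\medskip
{\it What is the smallest integer $n=N_k(\eps,\delta)$ such that $C_n(p)>1-\delta$ for every $p\in\Delta_k$, and which distributions make it so large?}
\medskip

Chen \cite{Chen} showed how to compute $N_2(\eps,\delta)$ by a finite search. Our main result is a closed formula for $N_k(\eps,\delta)$, valid for every $k$ and $\delta$ and for nearly all small $\eps$. We also identify the worst case at confidence levels of at least $95\%$. At these levels the formula gives the same sample size for every $k\ge 3$.

Section 2 reviews earlier work and presents the formula. Section 3 describes the least favorable distributions. Section 4 gives a finite computation that applies to every sample size, and Section 5 concludes. All proofs are in the appendices.

We use the following notation. We put $t=n\eps$. The centered normal density of variance $v$ is $\varphi_v$, with $\varphi=\varphi_1$, and $Q(z)=\int_z^\infty\varphi$. The Poisson probabilities are $P_\lambda(j)=e^{-\lambda}\lambda^j/j!$. The {\it window} of category $i$ is the set of integers in $(np_i-t,np_i+t)$, so that $C_n(p)$ is the probability that every count lies in its window.

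\section{Control of Absolute Error}

The classical methods replace each count by a normal variable and combine the categories by Bonferroni's inequality \cite{Goodman,Tortora}. Thompson \cite{Thompson} maximized the resulting expression over $p$. His rule is
\[
n\approx\frac1{\eps^2}\max_{j\ge2}\frac{j-1}{j^2}\Big[Q^{-1}\Big(\frac{\delta}{2j}\Big)\Big]^2 .
\]
For $\delta=0.05$ the maximum occurs at $j=3$ and gives $1.27359/\eps^2$. Fitzpatrick and Scott \cite{FS} obtained related asymptotic lower bounds on coverage, and Sison and Glaz \cite{SG} used finer approximations. The special role of three categories is thus known for the Bonferroni bound. That bound, however, ignores the dependence between the counts, and the normal approximation ignores their discreteness.

Concentration inequalities give guarantees for every $n$ and $k$, with much larger constants. Kontorovich and Painsky \cite{KP} start from the margin $n^{-1/2}+\sqrt{\ln(1/\delta)/(2n)}$ and derive a distribution-free bound with leading term $\sqrt{(1+\ln(1/\delta))/n}$. For $\delta=0.05$ these correspond to about $4.9/\eps^2$ and $4.0/\eps^2$ observations.

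To state the exact answer, let $(G_i)$ be centered and jointly Gaussian, with variances $p_i(1-p_i)$ and covariances $-p_ip_j$. Put
\[
\Gamma(p,x)=\Pr\{|G_i|\le x\ \text{for all } i\},\qquad
\Gamma_k(x)=\inf_{p\in\Delta_k}\Gamma(p,x).
\]
Let $c_k(\delta)$ be the solution of $\Gamma_k(\sqrt c)=1-\delta$. It exists and is unique by Lemma \ref{basic} below.

\begin{theorem}\label{formula}
Fix $2\le k\le\infty$ and $\delta,\tau\in(0,1)$, and put $R=2c_k(\delta)/\eps$. For all sufficiently small $\eps$,
\[
\Big\lfloor\frac{\lceil R-\eps^\tau\rceil}{2\eps}\Big\rfloor+1
\le N_k(\eps,\delta)\le
\Big\lfloor\frac{\lceil R+\eps^\tau\rceil}{2\eps}\Big\rfloor+1 .
\]
In particular, unless $R$ is within $\eps^\tau$ of an integer,
\begin{equation}\label{main}
N_k(\eps,\delta)=\Big\lfloor\frac1{2\eps}\Big\lceil\frac{2c_k(\delta)}{\eps}\Big\rceil\Big\rfloor+1 .
\end{equation}
\end{theorem}

The proof is in Appendix A. The excluded values of $1/\eps$ form a set of density zero. The shape of (\ref{main}) has a simple explanation. The shortest window gains an integer whenever $2n\eps$ passes an integer, and the worst coverage jumps upward at that moment. The minimum sample size comes immediately after such a jump.

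For $k=2$ we have $c_2(\delta)=[Q^{-1}(\delta/2)]^2/4$, and (\ref{main}) reproduces all fifteen entries of Table 1 in \cite{Chen}, from $101$ to $2707001$. We also note that no other estimator can lower the leading term $c_k(\delta)/\eps^2$. This follows from the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV}, applied to finitely many categories with the loss $1\{\|y\|_\infty>x\}$.

\section{Control of the Number of Categories}

The constant $c_\infty(\delta)$ is defined by a minimization in infinitely many variables. At confidence $95\%$ or higher, only two free variables are needed.

\begin{theorem}\label{three}
Let $3\le k\le\infty$.

(I) If $x^2\ge1.2$, every minimizer of $\Gamma(\cdot,x)$ on $\Delta_k$ has exactly three positive coordinates. Consequently $c_k(\delta)=c_3(\delta)$ for all $\delta\le0.05$.

(II) For $\delta=0.05$ these three coordinates are equal, and $c_k(0.05)$ is the root $c_*=1.2206\ldots$ of
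\begin{equation}\label{hex}
\frac6\pi\int_0^{\pi/6}\exp\Big(-\frac{9c}{4\cos^2\theta}\Big)\,d\theta=0.05 .
\end{equation}
\end{theorem}

The proof is in Appendix B. Since $N_3\le N_k\le N_\infty$, Theorem \ref{formula} holds uniformly in $k\ge3$ when $\delta\le0.05$.

The equal probabilities of (II) do not persist at all confidence levels. For $x^2\ge4\ln3$, the error probability of three equal categories is at most $6Q(x\sqrt{4.5})<2Q(2x)$, which is that of two equal categories. By (I), the worst case is then not uniform on its support.

Table \ref{sizes} gives some values at $95\%$ confidence. We have not computed how small $\eps$ must be in Theorem \ref{formula}. The row for $k\ge3$ therefore lists values of the formula, which have not been individually certified.

\begin{table}[h]
\caption{Sample sizes for $\delta=0.05$}\label{sizes}
\begin{center}
\begin{tabular}{|l||r|r|r|r|}
\hline
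$\eps$ & $0.1$ & $0.05$ & $0.01$ & $0.005$\\ \hline\hline
$k=2$: formula (\ref{main}), and exact values in \cite{Chen} & 101 & 391 & 9651 & 38501\\ \hline
$k\ge3$: formula (\ref{main}) & 126 & 491 & 12251 & 48901\\ \hline
Thompson's rule & 128 & 510 & 12736 & 50944\\ \hline
\end{tabular}
\end{center}
\end{table}

The next result concerns the exact multinomial probabilities. It displays an effect that disappears in the normal limit.

\begin{theorem}\label{finite}
For every $B$ there is $n_0$ such that the following hold whenever $n\ge n_0$ and $1.2\le n\eps^2\le B$.

(I) For $3\le k\le\infty$, every minimizer of $C_n$ on $\Delta_k$ has three coordinates whose sum exceeds $1-1/n$. Hence
\[
0\le\min_{\Delta_4}C_n-\min_{\Delta_\infty}C_n\le\frac1{(\lfloor n\eps\rfloor+1)!}.
\]

(II) If $2n\eps$ is an odd integer, then $\min_{\Delta_4}C_n<\min_{\Delta_3}C_n$.
\end{theorem}

The proof is in Appendix C. In (II), the fourth category has expected count less than one. It matters because it allows all three large categories to have the shortest possible window.

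\section{Computation for Arbitrary Sample Size}

Small samples and exceptional margins can be handled by a finite search.

\begin{theorem}\label{vertex}
(I) Let $k<\infty$. The minimum of $C_n$ on a nonempty set $\{p\in\Delta_k:a_i\le p_i\le b_i\}$ is attained at a vector with
\[
p_i\in\{a_i,b_i\}\cup\{\ell/n\pm\eps:\ell\in\Z\}
\]
for all but at most one $i$. Here $0\le a_i\le b_i\le1$.

(II) Let $t>1$ and $\beta=\lfloor t\rfloor+1-t$. The minimum of $C_n$ on $\Delta_\infty$ is attained at a vector with at most $2n/\beta+1$ positive coordinates.
\end{theorem}

The proof is in Appendix D. For $k=2$, part (I) is Theorem 1 of \cite{Chen}. Wang \cite{Wang} gave a finite reduction of this kind for simultaneous multinomial intervals with fixed $k$. We include (I) for completeness, with a short proof by log-concavity. Under the hypotheses of Theorem \ref{finite}, one may take $k=4$ and $b_4=1/n$. Then $O(n^2)$ evaluations give the worst coverage over infinitely many categories, to within $1/(\lfloor n\eps\rfloor+1)!$.

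\section{Conclusion}

For nearly all small margins, the minimum sample size for estimating all multinomial proportions is given by (\ref{main}). At confidence $95\%$ or higher, a third category raises this sample size and further categories do not. Two questions remain open. One is to give an explicit range of $\eps$ on which (\ref{main}) holds. The other is to describe the Gaussian minimizers at lower confidence levels.

\appendix

\section{Proof of Theorem \ref{formula}}

We extend $C_n$ and $\Gamma$ to nonnegative vectors with sum at most one. The missing mass, called the {\it free mass}, forms an extra category on which no accuracy is required. We write $\Gamma(p,\bx)=\Pr\{|G_i|\le x_i\text{ for all }i\}$. Let $\Sigma$ be the set of nonincreasing nonnegative sequences with sum at most one. It is compact under coordinatewise convergence. Two lemmas are needed.

\begin{lemma}\label{basic}
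(i) The function $\ln\Gamma(p,\bx)$ is concave and nondecreasing in $\bx$. The function $\Gamma_k$ is continuous, increases from $0$ to $1$, and has positive one-sided derivatives on $(0,\infty)$.

(ii) The function $\Gamma(\cdot,x)$ is continuous on $\Sigma$. The infimum defining $\Gamma_k(x)$ is attained, and $\Gamma_\infty(x)=\min_\Sigma\Gamma(\cdot,x)$.

(iii) If $n\to\infty$, $\eps\sqrt n\to x>0$ and $p^{(n)}\to p$ in $\Sigma$, then $C_n(p^{(n)})\to\Gamma(p,x)$.

(iv) If $k\ge3$ and $p_1+p_2=1$, then $\Gamma(p,x)>\Gamma_k(x)$.
\end{lemma}

\begin{proof}
Gaussian measures are log-concave \cite{Prekopa}, which gives the first assertion. The $G_i$ are increments of a Brownian bridge $W$, so
\[
\Pr\{\sup|W|\le x/2\}\le\Gamma_k(x)\le1-2Q(2x).
\]
Thus $\ln\Gamma_k$, an infimum of concave functions, is finite, concave and negative. Its limits at $0$ and $\infty$ are $-\infty$ and $0$. This proves (i).

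By the fourth moment inequality,
\begin{equation}\label{fourth}
\Pr\{|G_i|>x\}\le\frac{3p_i^2}{x^4},\qquad
\Pr\{|\widehat p_i-p_i|\ge\eps\}\le\frac{3(np_i)^2+np_i}{t^4}.
\end{equation}
On $\Sigma$ we have $\sum_{i>M}p_i^2\le1/M$. Continuity and (iii) therefore reduce to finitely many coordinates, where they follow from weak convergence. Turning free mass into a new category cannot increase $\Gamma$, so compactness gives the rest of (ii). For (iv), observe that
$\Gamma(p,x)\ge\Gamma((\frac12,\frac12),x)>\Gamma((\frac12,\frac14,\frac14),x)$.
\end{proof}

The next lemma combines the Poisson representation of multinomial probabilities, used in this setting by Levin \cite{Levin}, with the Fourier method for lattice expansions \cite{BR}. The letter $L$ denotes a bound of the form $A(\ln n)^A$. The constant $A$ depends only on $\eta$ and may change from line to line.

\begin{lemma}\label{approx}
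Fix $\eta\in(0,1)$, and let $n$ be large with $\eta\le n\eps^2\le1/\eta$. Let $p,p'$ be nonnegative vectors with sums at most one. Assume that the two largest coordinates of $p$ sum to at most $1-\eta$, and that $\sum_i|p_i-p_i'|\le(\ln n)^3/n$. Let $m_i$ be the size of the $i$th window of $p$, and put $x_i=m_i/(2\sqrt n)$. Then
\[
|C_n(p)-\Gamma(p',\bx)|\le L/n .
\]
\end{lemma}

\begin{proof}
First discard the constraints of all categories with $p_i<(\ln n)^{-2}$. This changes both probabilities by $O(1/n)$. Indeed, (\ref{fourth}) handles the categories of mass below $1/n$. There are at most $n$ others, and each fails with probability $\exp(-\Omega(\ln^2n))$ by Bernstein's inequality or the Gaussian tail bound.

Number the remaining categories $1,\ldots,s$, so that $s\le\ln^2n$. Put $\lambda_i=np_i$ and $\lambda_i'=np_i'$, and let $u_i$ be the midpoint of the $i$th window. Define $\lambda_0,\lambda_0',u_0$ so that each of the three sequences sums to $n$. Then $|u_i-\lambda_i|\le1/2$ for $i\ge1$, and $|u_0-\lambda_0|\le L$. For $i\ge1$ let
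\[
z_i(\xi)=\sum_y P_{\lambda_i}(u_i+y)e^{\ii\xi y},\qquad
z_i'(\xi)=\int_{-m_i/2}^{m_i/2}\varphi_{\lambda_i'}(y)e^{\ii\xi y}\,dy,
\]
where $u_i+y$ runs through the window. The values of $y$ are symmetric about zero. Also let
\[
z_0(\xi)=\exp\{\lambda_0(e^{\ii\xi}-1)-\ii\xi u_0\},\qquad z_0'(\xi)=e^{-\lambda_0'\xi^2/2}.
\]
Condition independent Poisson variables, and independent normal variables, on their sum. Fourier inversion shows that the two probabilities are
\begin{equation}\label{fourier}
\frac1{2\pi P_n(n)}\int_{-\pi}^\pi\re\prod_{i=0}^s z_i\,d\xi
\qquad\text{and}\qquad
\frac{\sqrt{2\pi n}}{2\pi}\int_{-\infty}^\infty\prod_{i=0}^s z_i'\,d\xi .
\end{equation}

Put $\gamma=|\xi|+n^{-1/2}$. Let $b_i=1/(\gamma\sqrt n)$ for $i\ge1$, and let $b_0=\exp\{-\min(\lambda_0,\lambda_0')\xi^2/10\}$. We claim that, for $|\xi|\le\pi$ and $0\le i\le s$,
\begin{equation}\label{bounds}
M_i:=\max(|z_i|,|z_i'|)\le\min(1,Lb_i),\quad
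|\im z_i|\le L\gamma b_i,\quad |\re z_i-z_i'|\le L\gamma^2b_i .
\end{equation}

The number $z_0$ has modulus $e^{-\lambda_0(1-\cos\xi)}$ and an argument of absolute value at most $L|\xi|(1+\lambda_0\xi^2)$. The claim for $i=0$ follows from $1-\cos\xi\ge\xi^2/5$, $1-\cos\xi=\xi^2/2+O(\xi^4)$ and $|\lambda_0-\lambda_0'|\le L$.

Let $i\ge1$ and $\psi=\varphi_{\lambda_i'}$. The truncated Poisson and normal densities are unimodal, with maxima at most $L/\sqrt n$. Summation or integration by parts gives the bound on $M_i$. It also gives $|S|\le Lb_i$ for $S=\sum_y\psi(y)e^{\ii\xi y}$, which is real. By Stirling's formula, uniformly on the window,
\[
P_{\lambda_i}(u_i+y)=\psi(y)\Big\{1-\frac{(u_i-\lambda_i+\frac12)y}{\lambda_i}+\frac{y^3}{6\lambda_i^2}+O(L/n)\Big\}.
\]
The two middle terms are odd in $y$ and of size at most $L/\sqrt n$. Hence $|\im z_i|\le L/\sqrt n$ and $|\re z_i-S|\le L/n$. Finally, Taylor's formula gives
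\[
\int_{y-1/2}^{y+1/2}\psi(v)e^{\ii\xi v}dv
=e^{\ii\xi y}\{A_0(\xi)\psi(y)+A_1(\xi)\psi'(y)+O(Ln^{-3/2})\},
\]
where $A_0=1+O(\xi^2)$ and $A_1=O(|\xi|)$ do not depend on $y$. Summing over $y$ yields
\[
|S-z_i'|\le L\big(\xi^2b_i+|\xi|n^{-1/2}+n^{-1}\big)\le L\gamma^2b_i .
\]
This proves (\ref{bounds}).

Induction on the number of factors shows that
\[
\Big|\re\prod_i z_i-\prod_i z_i'\Big|
\le\sum_{i<j}|\im z_i||\im z_j|\prod_{l\ne i,j}M_l
+\sum_i|\re z_i-z_i'|\prod_{l\ne i}M_l .
\]
Use $M_l\le Lb_l$ for $l\le3$, and $M_l\le1$ and $b_l\le1$ otherwise. The right side is then at most $L\gamma^2\prod_{l=0}^{\min(s,3)}b_l$. This product is $O((\gamma\sqrt n)^{-3})$. For $s\ge3$ this is immediate, and for $s\le2$ it follows from $\lambda_0\ge\eta n$. In the same way, $|\prod z_i'|\le L(\gamma\sqrt n)^{-3}$ for all real $\xi$. Since $1/P_n(n)=\sqrt{2\pi n}\,(1+O(1/n))$, the quantities in (\ref{fourier}) differ by at most
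\[
\frac Ln\Big(1+\int_{|\xi|\le\pi}\frac{d\xi}\gamma+\int_{|\xi|>\pi}\frac{d\xi}{\gamma^3}\Big).
\]
The bracket is $O(\ln n)$, and the lemma follows.
\end{proof}

We can now prove the theorem. Put $c=c_k(\delta)$, and write
\[
2n\eps=m+\theta,\qquad m\in\Z,\quad 0<\theta\le1 .
\]
Every window has $m$ or $m+1$ elements. It has $m$ elements exactly when $np_i$ is within $(1-\theta)/2$ of the lattice $\Lambda=\Z+(m+1)/2$. When $k=2$ the two constraints coincide, and we apply Lemma \ref{approx} to the smaller coordinate alone.

\medskip
{\it Upper bound.} Let $n$ be the upper bound in the theorem. Then $m=\lceil R+\eps^\tau\rceil$, $\theta\le2\eps$, and $n\eps^2\to c$ as $\eps\to0$. For $k\ge3$, compactness and Lemma \ref{basic}(iii),(iv) give $\eta>0$ with the following property. For small $\eps$, we have $C_n(p)>1-\delta$ whenever the two largest coordinates of $p$ sum to more than $1-\eta$. In all other cases, Lemma \ref{approx} gives
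\[
C_n(p)\ge\Gamma_k\Big(\frac m{2\sqrt n}\Big)-\frac Ln .
\]
For small $\eps$,
\[
\frac{m^2}{4n}=\frac\eps2\cdot\frac{m^2}{m+\theta}\ge\frac\eps2(m-\theta)\ge c+\frac{\eps^{1+\tau}}4 .
\]
Since $L/n=o(\eps^{1+\tau})$, Lemma \ref{basic}(i) shows that $C_n(p)>1-\delta$ for all $p$.

\medskip
{\it Lower bound.} Suppose that, along a sequence $\eps\to0$, some $n$ below the stated lower bound satisfies $C_n>1-\delta$ on $\Delta_k$. Then $2n\eps\le\lceil R-\eps^\tau\rceil$, and so $m<R-\eps^\tau$. Fix $p^*\in\Delta_k$ with $\Gamma(p^*,\sqrt c)=1-\delta$.

We must have $2t>1$, since otherwise $p_1=1/(2n)$ gives an empty window. The vector $(\frac12,\frac12)$ then gives $1-\delta<(2t+1)/\sqrt n\le4\eps\sqrt n$. Thus $n\eps^2$ stays away from zero. Lemma \ref{basic}(iii), applied at $p^*$, now forces $n\eps^2\to c$.

Assume first that $k=\infty$ or that $p^*$ has a zero coordinate. Round $np_i^*$ down to $\Lambda$ whenever $p_i^*\ge(\ln n)^{-2}$, and put the removed mass in an unused category. Call the result $p$. Lemma \ref{basic}(iv) allows us to apply Lemma \ref{approx}, and the small categories contribute only $O(1/n)$. Hence $C_n(p)\le\Gamma(p^*,m/(2\sqrt n))+L/n$. By log-concavity there is a constant $K>0$ such that
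\begin{equation}\label{tangent}
C_n(p)\le(1-\delta)\exp\Big\{K\Big(\frac{m+\kappa}{2\sqrt n}-\sqrt c\Big)\Big\}+\frac Ln
\end{equation}
with $\kappa=0$.

Assume next that $k<\infty$ and that all $p_i^*$ are positive. By concavity there are $K_i\ge0$, with sum $K>0$, such that
\[
\ln\Gamma(p^*,\bx)\le\ln(1-\delta)+\sum_iK_i(x_i-\sqrt c).
\]
Choose $\lambda_i\in\Lambda$, within $O(1)$ of $np_i^*$, whose sum is $n$ or $n-\frac12$. The second value is needed only for odd $k$. In that case we distribute the missing $\frac12$ as follows. If $\theta\le1-1/k$, add $1/(2k)$ to every $\lambda_i$, which leaves all windows with $m$ elements. If $\theta>1-1/k$, add $\frac12$ to one $\lambda_i$ for which $K_i\le K/k$. Put $p=\lambda/n$. Lemma \ref{approx} gives (\ref{tangent}), with $\kappa=1/k$ in the last situation and $\kappa=0$ in the others.

In every case $2\kappa\le\theta$, because $2/k\le1-1/k$ for $k\ge3$. Therefore
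\[
\frac{(m+\kappa)^2}{4n}=\frac\eps2\cdot\frac{(m+\kappa)^2}{m+\theta}
\le\frac\eps2\Big(m+\frac1m\Big)\le c-\frac{\eps^{1+\tau}}4 .
\]
By (\ref{tangent}), $C_n(p)<1-\delta$ for small $\eps$. This contradiction proves Theorem \ref{formula}.

\section{Proof of Theorem \ref{three}}

Fix $x$ with $x^2\ge1.2$, and omit it from $\Gamma$. A single category of mass $a$ fails with probability $g(a)=2Q(x\sqrt U)$, where $U=1/(a(1-a))$. For $a<\frac12$,
\begin{equation}\label{gprime}
g'(a)=\frac x{\sqrt{2\pi}}\,U\sqrt{U-4}\;e^{-x^2U/2}.
\end{equation}
We shall compare the error produced by a small category with the error gained by giving its mass to three larger ones. The tables below consist of evaluations of explicit expressions, rounded in the safe direction.

\begin{lemma}\label{single}
The function $g'$ is unimodal on $(0,\frac12)$ and increasing on $(0,\frac14]$. If $0<b\le a\le\frac13$ and $b\le\frac14$, then $g(b)/b<g'(a)/2$.
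\end{lemma}

\begin{proof}
The logarithmic derivative of (\ref{gprime}) in $U$ is $\frac1U+\frac1{2(U-4)}-\frac{x^2}2$. It is decreasing, and it is negative at $U=16/3$. This proves the first assertion and shows that $g(b)/b$ increases on $(0,\frac14]$.

For $a\le\frac14$, the bound $Q(z)\le\varphi(z)/z$ gives
\[
\frac{ag'(a)}{g(a)}\ge\frac{x^2U}2\cdot\frac{1-2a}{1-a}\ge3.2\cdot\frac23>2 .
\]
By unimodality, it remains to show that $g'(\frac13)>8g(\frac14)$. The ratio $g'(\frac13)/g(\frac14)$ increases with $x$, since $Q/\varphi$ decreases. At $x^2=1.2$ we have $g'(\frac13)>0.0934$ and $g(\frac14)<0.0115$.
\end{proof}

Let $q=(q_1,q_2,q_3)$ have positive coordinates and free mass $q_0\ge0$. Fix an index $i$, put $a=q_i$, and let $j,l$ be the other two indices. With $f_v=\varphi_v1_{[-x,x]}$, define
\begin{equation}\label{Ddef}
w=f_{q_j}*f_{q_l}*\varphi_{q_0},\qquad
D_i=\sqrt{2\pi}\,\varphi_a(x)\Big(\frac xa\,w(x)+w'(x)\Big).
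\end{equation}
The last convolution is omitted if $q_0=0$. For $a<\frac12$ also put
\[
X=\frac x{\sqrt{1-a}},\quad \alpha_j=\frac{q_j}{1-a},\quad
\zeta_j=X\sqrt{\frac{1-\alpha_j}{\alpha_j}},\quad
\omega_a(\zeta)=Q(\zeta)+\frac a{1-2a}\cdot\frac{\varphi(\zeta)}\zeta,
\]
and define $\alpha_l,\zeta_l$ in the same way.

\begin{lemma}\label{deriv}
(i) We have $\partial\Gamma(q)/\partial q_i=-D_i$, and $D_i$ is continuous up to $q_0=0$.

(ii) If $a\ge\frac12$, then $D_i\le0$.

(iii) If $a<\frac12$, then $D_i\ge g'(a)[0.998-\omega_a(\zeta_j)-\omega_a(\zeta_l)]$. If moreover $q_0=0$, then $D_i=g'(a)[1-\omega_a(\zeta_j)-\omega_a(\zeta_l)]$.

(iv) For $a<\frac12$, the quantity $\omega_a(\zeta_j)$ is increasing and convex in $\alpha_j$.
\end{lemma}

\begin{proof}
Conditioning independent normal variables on their sum gives $\Gamma(q)=\sqrt{2\pi}\int_{-x}^x\varphi_aw$. When $a$ increases, $q_0$ decreases at the same rate. For $q_0>0$ the heat equation therefore gives
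\[
\frac{\partial\Gamma}{\partial a}=\frac{\sqrt{2\pi}}2\int_{-x}^x(\varphi_a''w-\varphi_aw'')=-D_i .
\]
Continuity at $q_0=0$ holds because $f_{q_j}*f_{q_l}$ is Lipschitz, and is continuously differentiable on $(0,2x)$.

Write $w=\varphi_{1-a}\,\rho$, where $\rho(y)=\Pr\{|G_j|\le x,\ |G_l|\le x\mid G_i=y\}$. Then
\begin{equation}\label{Drho}
D_i=\varphi_{a(1-a)}(x)\Big(\frac{x(1-2a)}{a(1-a)}\rho(x)+\rho'(x)\Big).
\end{equation}
The function $\rho$ is even and log-concave, so $\rho'(x)\le0$. This gives (ii).

Given $G_i=y$, the variable $-G_j$ is normal with mean $\alpha_jy$ and variance $(1-a)\alpha_j(1-\alpha_j)$. At $y=x$ it exceeds $x$ with probability $Q(\zeta_j)$. It is below $-x$ with probability at most $Q(\sqrt8X)<0.001$, because $(1+\alpha)^2\ge8\alpha(1-\alpha)$. As $y$ increases, probability can leave the square only through the sides $-G_j=x$ and $-G_l=x$. Hence
\[
\rho(x)\ge0.998-Q(\zeta_j)-Q(\zeta_l),\qquad
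-\rho'(x)\le\frac x{1-a}\Big(\frac{\varphi(\zeta_j)}{\zeta_j}+\frac{\varphi(\zeta_l)}{\zeta_l}\Big).
\]
If $q_0=0$ and $0<y<2x$, the events $-G_j>x$ and $-G_l>x$ are disjoint and account for all failures. Both relations then become equalities, with $1$ in place of $0.998$. Substitution in (\ref{Drho}) proves (iii).

The derivative of $\omega_a(\zeta)$ in $\alpha$ is $\varphi(\zeta)\,|d\zeta/d\alpha|\,[1+\frac a{1-2a}(1+\zeta^{-2})]$. The bracket is positive and increasing in $\alpha$. The logarithmic derivative of the remaining factor is
\[
\frac{X^2-1}{2\alpha^2}+\frac{(1-2\alpha)^2}{2\alpha^2(1-\alpha)}>0 .
\]
This proves (iv).
\end{proof}

\begin{lemma}\label{half}
If $q_1,q_2,q_3\le\frac12$ and $a=q_i$ is the smallest of them, then $D_i\ge g'(a)/2$.
\end{lemma}

\begin{proof}
Here $a\le\frac13$. The other two coordinates are at most $M=\min(\frac12,1-2a)$ and have sum at most $1-a$. By Lemma \ref{deriv}(iv), the sum $\omega_a(\zeta_j)+\omega_a(\zeta_l)$ is largest when $(q_j,q_l)=(M,1-a-M)$. In that case $(\zeta_j^2,\zeta_l^2)/x^2$ equals
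\[
\Big(\frac{1-2a}{1-a},\ \frac1{(1-a)(1-2a)}\Big)\ \text{ for } a\le\tfrac14,\qquad
\Big(\frac a{(1-a)(1-2a)},\ \frac{1-2a}{a(1-a)}\Big)\ \text{ for } a\ge\tfrac14 .
\]
Each of these four functions is monotone, and $\omega_a(\zeta)$ decreases in $\zeta$. Using $x^2\ge1.2$, we obtain the following bounds.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
range of $a$ & $a/(1-2a)\le$ & $\zeta_j^2\ge$ & $\zeta_l^2\ge$ & $\omega_a(\zeta_j)+\omega_a(\zeta_l)\le$\\ \hline
$(0,\,0.2]$ & $1/3$ & $0.9$ & $1.2$ & $0.465$\\
$[0.2,\,0.28]$ & $0.64$ & $0.8$ & $2.5$ & $0.481$\\
$[0.28,\,0.31]$ & $0.82$ & $1.06$ & $2.13$ & $0.489$\\
$[0.31,\,1/3]$ & $1$ & $1.41$ & $1.8$ & $0.495$\\ \hline
\end{tabular}
\end{center}
The result follows from Lemma \ref{deriv}(iii).
\end{proof}

\begin{lemma}\label{fill}
Every minimizer of $\Gamma$ on $\Sigma$ satisfies $p_1+p_2+p_3=1$, $p_3>0$ and $p_1\le\frac12$.
\end{lemma}

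\begin{proof}
Let $p\in\Sigma$ have $r=1-p_1-p_2-p_3>0$. Put $\kappa=g(p_4)/p_4$, or $\kappa=0$ if $p_4=0$. Since $p_4\le\frac14$ and $g(b)/b$ increases on $(0,\frac14]$,
\[
\Gamma(p)\ge\Gamma((p_1,p_2,p_3))-\sum_{i\ge4}g(p_i)\ge\Gamma((p_1,p_2,p_3))-r\kappa .
\]
Start from $(p_1,p_2,p_3)$. If $p_1>\frac12$, lower it to $\frac12$. By Lemma \ref{deriv}(i),(ii), and by continuity if a coordinate vanishes, this does not increase $\Gamma$.

Next raise a level $a$ continuously, replacing every coordinate below $a$ by $a$, until no free mass is left. The coordinates being raised are always the smallest, and their value lies in $[p_4,\frac13]$. By Lemmas \ref{single} and \ref{half}, $\Gamma$ falls by more than $\kappa$ per unit of mass added. At least $r$ units are added. The final vector $q\in\Delta_3$ thus has $\Gamma(q)<\Gamma(p)$.

A minimizer therefore has $r=0$, and $p_3>0$ by Lemma \ref{basic}(iv). If it had $p_1>\frac12$, lowering $p_1$ would produce a minimizer with $r>0$, which is impossible.
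\end{proof}

We now prove the theorem. For three equal categories, $\Gamma$ is the standard Gaussian measure of a regular hexagon with inradius $x\sqrt{4.5}$. In polar coordinates, its complement has the measure on the left of (\ref{hex}), with $c=x^2$. Evaluation of this integral gives $1.2206<c_*<1.2207$. Hence $c_3(\delta)\ge c_*>1.2$ for $\delta\le0.05$, and (I) follows from Lemma \ref{fill}.

For (II), take $x^2=c_*$. Let $(q_1,q_2,q_3)=(a,d,b)$, with $\frac12\ge a\ge d\ge b>0$, minimize $\Gamma$ on $\Delta_3$. It suffices to show that $a=b$. Stationarity and Lemma \ref{half} give
\begin{equation}\label{stat}
D_1=D_3\ge g'(b)/2>0 .
\end{equation}
In particular $a<\frac12$. By Lemma \ref{deriv}(iii),(iv), with $X=x/\sqrt{1-a}$,
\[
D_1\le\overline D(a):=g'(a)\max\{0,\,1-2\omega_a(X)\}.
\]
The function $\overline D$ is nonincreasing on $[\frac13,\frac12)$. Indeed, $g'$ decreases there by (\ref{gprime}). Moreover, with $v=1/(1-2a)\ge3$ and $X^2<2.5$,
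\[
\frac X{\varphi(X)}\,\frac{d}{da}\omega_a(X)
=v^2-\frac{X^2+\frac12(v-1)(X^2+1)}{2(1-a)}\ge v^2-1.75v-0.75>0 .
\]

Suppose that $a\ge0.365$. We also have $a\ge(1-b)/2$. The unimodality of $g'$ gives the following table, every row of which contradicts (\ref{stat}).
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
range of $b$ & $a\ge$ & $\overline D(a)\le$ & $g'(b)/2>$\\ \hline
$(0,\,0.08]$ & $0.46$ & $0$ & $0$\\
$[0.08,\,0.10]$ & $0.45$ & $0.0022$ & $0.0023$\\
$[0.10,\,0.12]$ & $0.44$ & $0.0071$ & $0.0073$\\
$[0.12,\,0.15]$ & $0.425$ & $0.0144$ & $0.0150$\\
$[0.15,\,0.20]$ & $0.40$ & $0.0261$ & $0.0282$\\
$[0.20,\,1/3]$ & $0.365$ & $0.0412$ & $0.0449$\\ \hline
\end{tabular}
\end{center}
Hence $\frac13\le a<0.365$. Put
\[
\mu=\frac{x^2}4\Big(\frac1b+\frac1a\Big),\qquad
\nu=\frac{x^2}4\Big(\frac1b-\frac1a\Big),\qquad \sigma=\frac{x^2}{2d}.
\]
From $b\ge1-2a$ and $d\le a$ we get $\mu<2$ and $\mu-\sigma\le\nu<0.3$. Differentiating the convolution in (\ref{Ddef}) gives
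\[
\frac{D_1}{\sqrt{2\pi}}=\varphi_a(x)\int_0^x\Big(\frac xa-\frac yb\Big)\varphi_b(y)\varphi_d(x-y)\,dy-\varphi_a(x)\varphi_b(x)\varphi_d(0).
\]
The formula for $D_3$ is obtained by exchanging $a$ and $b$. With $y=xr$, we find that $D_1-D_3$ is a positive multiple of
\[
J=\int_0^1e^{-\mu r^2-\sigma(1-r)^2}
\big[\mu(1-r)\sinh(\nu(1-r^2))-\nu(1+r)\cosh(\nu(1-r^2))\big]\,dr .
\]
Let $H(r)=(1+r)\cosh(\nu(1-r^2))\,e^{-\mu r^2-\sigma(1-r)^2}$, and suppose that $\nu>0$. Since $\sinh z\le z\cosh z$ for $z\ge0$, and $\mu<2$,
\[
J\le\nu\int_0^1H(r)[\mu(1-r)^2-1]\,dr<\nu\int_0^1H(r)(1-2r)\,dr .
\]
For $r<\frac12$ we have
\[
\ln\frac{H(1-r)}{H(r)}\ge(1-2r)\Big[\frac12-\nu^2-(\mu-\sigma)\Big]>0 .
\]
Pairing $r$ with $1-r$ shows that $J<0$, contrary to (\ref{stat}). Thus $\nu=0$ and $a=b$, which proves Theorem \ref{three}.

\section{Proof of Theorem \ref{finite}}

Minimizers exist by Theorem \ref{vertex}. We first establish a discrete version of Lemma \ref{deriv}(i).

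\begin{lemma}\label{unit}
Let $n\to\infty$ and $\eps\sqrt n\to x>0$. Let $q^{(n)}$ have three coordinates and free mass at least $1/n$. Suppose that $q^{(n)}$ converges to a vector $q\in\Delta_3$ with positive coordinates. Then
\[
n\big[C_n(q^{(n)})-C_n(q^{(n)}+(0,0,1/n))\big]\to D_3(q).
\]
\end{lemma}

\begin{proof}
Let $\lambda=nq_3^{(n)}$, and let $r/n$ be the free mass. For $i=1,2$, let $F_i$ be the Poisson probabilities of mean $nq_i^{(n)}$, restricted to the $i$th window. Put $V(j)=(F_1*F_2*P_{r-1})(n-j)$.

The third window is $\{h_-,\ldots,h_+-1\}$, say, and adding $1/n$ shifts it by one. Let $Y$ and $Z$ be independent Poisson variables of means $\lambda$ and $1$. The difference of the two coverage probabilities is $[T(h_+)-T(h_-)]/P_n(n)$, where
\begin{align*}
T(h)&=\mathrm E\big[V(Y+Z)\,(1\{Y+Z>h\}-1\{Y\ge h\})\big]\\
&=\frac1e\sum_{i,l\ge1}\frac{V(h+i)P_\lambda(h-l)-V(h)P_\lambda(h)}{(i+l)!}.
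\end{align*}
Here we used $\sum_{i,l\ge1}1/(i+l)!=1$.

Since $r=o(n)$, the local limit theorem gives $\sqrt n\,V(j)\to w(y)$ whenever $(j-\lambda)/\sqrt n\to y$, where $w=f_{q_1}*f_{q_2}$. The sequence $V$ is log-concave, being a convolution of log-concave sequences. Slopes of convergent concave functions converge at points where the limit is differentiable. Hence, for $h=h_+$ and fixed $i,l$,
\[
\sqrt n\Big(\frac{V(h+i)P_\lambda(h-l)}{V(h)P_\lambda(h)}-1\Big)\to i\,\frac{w'(x)}{w(x)}+l\,\frac x{q_3}.
\]
The logarithmic slopes of $V$ and $P_\lambda$ are $O(n^{-1/2})$ within distance $x\sqrt n/2$ of $h$. Together with log-concavity, this bounds the left side by $O((i+l)2^{i+l})$, so dominated convergence applies. As $\sum_{i,l\ge1}i/(i+l)!=e/2$, we obtain
\[
n^{3/2}T(h_+)\to\frac12\varphi_{q_3}(x)\Big(w'(x)+\frac x{q_3}w(x)\Big).
\]
The same argument gives the opposite limit for $h_-$. Division by $P_n(n)\sim(2\pi n)^{-1/2}$ finishes the proof.
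\end{proof}

To prove the theorem, consider any sequence of parameters with $n\to\infty$, and let $p^{(n)}$ be sorted minimizers. Passing to a subsequence, we may assume that $\eps\sqrt n\to x$ and $p^{(n)}\to p^*$ in $\Sigma$. By Lemmas \ref{basic}(iii) and \ref{fill}, $p^*$ minimizes $\Gamma(\cdot,x)$ on $\Sigma$ and consists of three positive coordinates with sum one. Lemma \ref{half} gives $D_3(p^*)>0$.

Put $r=n\sum_{i\ge4}p_i^{(n)}=o(n)$, and suppose that $r\ge1$ along the subsequence. By (\ref{fourth}), discarding the constraints with $i\ge4$ raises the coverage by at most $(3r^2+r)/t^4=o(r/n)$. Now move mass $\lfloor r\rfloor/n$ from these categories into the third, in steps of $1/n$. All intermediate vectors converge to $p^*$, so Lemma \ref{unit} applies uniformly. The coverage falls by at least $D_3(p^*)r/(4n)$. Restoring the discarded constraints cannot raise it. This contradicts minimality, and so $r<1$ for large $n$.

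A category with $i\ge4$ can then fail only if more than $t$ observations fall outside the first three. This has probability at most $1/(\lfloor t\rfloor+1)!$. Merging these categories into one proves the inequality in (I).

For (II), take $k=3$ and put $x_n=(2t-1)/(2\sqrt n)$. A window has $2t-1$ elements if $np_i\in\Z+\frac12$, and $2t$ elements otherwise. Three such half-integers cannot sum to $n$, so some window of $p^{(n)}$ has $2t$ elements. The derivatives $\partial\Gamma/\partial x_i$ are bounded below by a positive constant near $(p^*,x)$. Lemma \ref{approx} therefore gives, for some $\eta>0$,
\[
C_n(p^{(n)})\ge\Gamma(p^{(n)},x_n)+\eta/\sqrt n-L/n .
\]
Round each $np_i^{(n)}$ down to $\Z+\frac12$, and put the remainder in a fourth category. By the same lemma, the resulting coverage is at most $\Gamma(p^{(n)},x_n)+L/n$. This is smaller for large $n$, which proves Theorem \ref{finite}.

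\section{Proof of Theorem \ref{vertex}}

A set $J$ of nonnegative integer vectors with coordinate sum $n$ is called M-convex if it has the following property. Whenever $u,v\in J$ and $u_i>v_i$, there is $j$ with $u_j<v_j$ and $u-e_i+e_j\in J$. Br\"and\'en and Huh \cite[Theorems 2.30 and 3.10]{BH} proved that, for nonempty M-convex $J$, the polynomial
\[
H_J(p)=n!\sum_{u\in J}\prod_i\frac{p_i^{u_i}}{u_i!}
\]
is log-concave on the positive orthant. By continuity it is quasi-concave on the closed orthant. For empty $J$ it is zero.

The hyperplanes $p_i=\ell/n\pm\eps$ divide the polytope in (I), together with its faces, into relatively open convex cells. All windows are constant on each cell. The set $J$ of count vectors lying in these windows is M-convex, since any $j$ with $u_j<v_j$ can be used. Let $v$ range over the vertices of the closure of the cell. The windows are defined by strict inequalities, so those at $v$ are contained in those of the cell. For $p$ in the cell we obtain
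\[
C_n(p)=H_J(p)\ge\min_vH_J(v)\ge\min_vC_n(v).
\]
These vertices have the form stated in (I).

For (II), note that a category with $0<np_i\le\beta$ is estimated within the margin exactly when its count is at most $\lfloor t\rfloor$. Merging categories of total mass at most $\beta/n$ therefore cannot increase $C_n$. First merge a tail of the sequence $p$, and then merge pairs for as long as possible. At the end, at most one positive coordinate is less than or equal to $\beta/(2n)$. Thus at most $2n/\beta+1$ positive coordinates remain. Part (I) shows that the minimum is attained, and Theorem \ref{vertex} follows.

\end{document}
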